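\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sw}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\mposta}{m\text{-}\mathrm{PoSTA}}

\title{Transitions in Regular Polymatrix Games:\\ A Short Proof of the Efficiency Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Transitions in Regular Polymatrix Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A transition is a profile in which different players may follow different
solutions of a game. For a nonnegative, symmetric and regular polymatrix game
with a symmetric solution set, Polevoy proved that a stable transition of at
most $m$ solutions keeps at least $1/m$ of the welfare of the worst solution.
We prove this by a single substitution into the definition of regularity. The
substitution shows that there is only one solution or that all the utilities
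vanish. The theorem therefore holds with the factor $1$, without using the
symmetry of the game, stability or the limit $m$, but its hypotheses are
degenerate. We also condense Polevoy's argument into one identity, which gives
the factor $1/m$ under his other hypotheses when regularity is required only at
the stable $m$-transitions. For this weaker requirement, we show that $1/m$ is
the best possible factor.
\end{abstract}

\section{Introduction}

Players who agree on a solution concept may still disagree on which solution to
play. Polevoy~\cite{Pol} calls the resulting profiles \emph{transitions} and
asks how much welfare they lose. In general, they can lose all of it, as happens
to two players who want to meet and go to different places.

The leading theorem of that paper~\cite[Theorem~1]{Pol} bounds the loss in
polymatrix games that are nonnegative, symmetric and regular, when the solution
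set is symmetric. It concerns the transitions that mix at most $m$ solutions and
are \emph{stable}, meaning that each player's incentive to deviate can be removed
by an improving best response of another player. The price of anarchy over such
transitions satisfies
\begin{equation}\label{eq:goal}
\mposta \geq \poa / m .
\end{equation}
The proof there has three stages. It reduces welfare to individual utilities,
finds for each player a solution that many of her opponents follow, and uses
stability and regularity to estimate her utility before and after an opponent's
deviation.

We show that none of these stages is needed. Regularity is assumed at
\emph{every} transition, so we may choose where to apply it. We apply it where
one player follows one solution and everybody else follows another. There, it
bounds all the payoffs of that player by an empty sum. This
proves~\eqref{eq:goal} under its original hypotheses, and it also reveals that
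those hypotheses allow no loss of welfare at all.

One may then ask whether the bound has content under a weaker assumption. The
argument of~\cite{Pol} invokes regularity only at the transition whose welfare it
bounds. We give a short form of that argument too, and we show that when
regularity is required only at the stable $m$-transitions, the loss can approach
the factor $m$.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:eff} proves the
theorem, and Section~\ref{sec:local}, on which that proof does not depend, treats
the weaker assumption. We discuss earlier work in Section~\ref{sec:back} and
conclude in Section~\ref{sec:concl}. Appendix~\ref{sec:omit} contains the
examples. No proof relies on an outside result.

\section{Model}\label{sec:model}

The notions of this section come from~\cite{Pol}. A \emph{game} has players
$N=\{1,\dots,n\}$, where $n\geq 2$, profiles $S=S_1\times\dots\times S_n$ and
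utilities $u_i\colon S\to\mathbb{R}$. We write $s_{-i}$ for the strategies of
$i$'s opponents in $s$, and $\sw(s)=\sum_{i\in N}u_i(s)$ for the \emph{social
welfare}. A \emph{solution set} is any nonempty $D\subseteq S$, such as a set of
pure Nash equilibria.

\begin{definition}
A profile $t$ is a \emph{transition} if for each player $i$, some $d\in D$ has
$d_i=t_i$.
\end{definition}

In particular, every solution is a transition. With $\opt=\sup_{s\in S}\sw(s)$,
the \emph{price of anarchy} is $\poa=\inf_{d\in D}\sw(d)/\opt$.

\subsection{Limited Transitions}

The first refinement restricts how many solutions are in use.

\begin{definition}
For an integer $m\geq1$, a profile is an \emph{$m$-transition} if it is a
transition of a subset of $D$ with at most $m$ elements.
\end{definition}

\subsection{Stable Transitions}

The second refinement restricts the incentives to deviate.

\begin{definition}
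A transition $t$ is \emph{stable} if the following holds for each player $i$ who
is not best responding in $t$. Some player $j\neq i$, also not best responding in
$t$, has a best response $\hat t_j$ to $t_{-j}$ such that $t_i$ is a best
response once $t_j$ is replaced by $\hat t_j$.
\end{definition}

The corresponding efficiency measure is
\[
\mposta=\frac{\inf\{\sw(t): t\text{ is a stable $m$-transition}\}}{\opt}.
\]
Statements about the prices presuppose that they are defined, namely that
$0<\opt<\infty$ and that a stable $m$-transition exists. The latter is automatic
if $D$ contains a Nash equilibrium.

\section{Bounding Efficiency of Transitions}\label{sec:eff}

We first recall the hypotheses of~\cite[Theorem~1]{Pol}.

\begin{definition}\label{def:poly}
In a \emph{polymatrix game}, $u_i(s)=\sum_{j\neq i}U_{i,j}(s_i,s_j)$ for given
matrices $U_{i,j}\in\mathbb{R}^{S_i\times S_j}$. The game is \emph{nonnegative}
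if all their entries are nonnegative. It is \emph{symmetric} if for each player
$i$,
\begin{enumerate}
\item all the matrices $U_{i,j}$, $j\neq i$, equal one matrix $U_i$, and
\item $\sw(s)\geq\sw(s')$ implies $u_i(s)\geq u_i(s')$, for all $s,s'\in S$.
\end{enumerate}
A solution set is \emph{symmetric} if each of its profiles has the form
$\bar a=(a,\dots,a)$.
\end{definition}

\begin{definition}\label{def:reg}
Let $M_{i,j}=\sup_{x\in S_i,\,y\in S_j}U_{i,j}(x,y)$. A polymatrix game with
solution set $D$ is \emph{regular at} a transition $t$ if for every $s\in D$,
every player $i$ with $t_i\neq s_i$ and every $j\neq i$,
\begin{equation}\label{eq:reg}
\sum_{k\neq i\,:\;t_k\neq s_k}U_{i,k}(s_i,t_k)\;\geq\;2M_{i,j}.
\end{equation}
It is \emph{regular} if it is regular at every transition.\footnote{In~\cite{Pol},
the condition is written with $P(s)=\{k:t_k=s_k\}$: it is imposed for $i$ outside
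$P(s)$, and the sum runs over $k$ outside $P(s)\cup\{i\}$. The sign $\neq$ printed
there between a player and a set stands for $\notin$, as the accompanying text
and proof confirm.}
\end{definition}

The next theorem contains~\cite[Theorem~1]{Pol}, which also assumes that the game
is symmetric and concludes only~\eqref{eq:goal}.

\begin{theorem}\label{thm:main}
Let $D$ be a symmetric solution set of a nonnegative regular polymatrix game.
Then $|D|=1$ or all the utilities are identically zero. Consequently, for every
$m\geq1$,
\[
\mposta=\poa\geq\poa/m .
\]
\end{theorem}

The idea is that the sum in~\eqref{eq:reg} runs over the \emph{other} players who
depart from $s$, so we let $i$ depart alone.

\begin{proof}
Suppose that $D$ contains $\bar a\neq\bar b$, and fix any player $i$. Let $t$ be
the transition in which $i$ plays $b$ and everybody else plays $a$. For
$s=\bar a$, we have $t_i\neq s_i$ and the sum in~\eqref{eq:reg} is empty, so
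$0\geq 2M_{i,j}$ for all $j\neq i$. By nonnegativity, $u_i\equiv0$. This proves
the first claim.

If $|D|=1$, then the only solution is the only transition. Thus, in both cases,
all the transitions, including the solutions, have the same nonnegative welfare.
This gives the second claim. \qed
\end{proof}

The proof uses~\eqref{eq:reg} only at $2$-transitions, with $s$ one of their two
constituent solutions. Hence the degeneracy remains if regularity is restricted
to $m$-transitions, for any $m\geq2$, or to constituent solutions. It also
remains if the constant $2$ is replaced by any positive number.

\subsection{Regularity at Stable Transitions}\label{sec:local}

The transition we have just used need not be stable. This suggests requiring
regularity only at the transitions whose welfare we want to bound. The following
statement is implicit in the proof in~\cite{Pol}. We keep the counting and the
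perturbation estimate of that proof and arrange them around one identity.

\begin{theorem}\label{thm:local}
Let $D$ be a symmetric solution set of a nonnegative symmetric polymatrix game.
If the game is regular at a stable $m$-transition $t$, then some $d\in D$
satisfies $u_i(t)\geq u_i(d)/m$ for all $i\in N$. In particular, if the game is
regular at every stable $m$-transition, then $\mposta\geq\poa/m$.
\end{theorem}

\begin{proof}
The profile $t$ uses at most $m$ strategies $a$, and each of them has
$\bar a\in D$. Let $d$ have the least welfare among these solutions. Fix a player
$i$, and let $a$ be a strategy played by $q\geq(n-1)/m$ of her opponents. Then
\begin{equation}\label{eq:id}
u_i(t)=q\,U_i(a,a)
+\underbrace{\sum_{k\neq i\,:\;t_k\neq a}U_i(a,t_k)}_{R}
-\underbrace{\bigl(u_i(a,t_{-i})-u_i(t_i,t_{-i})\bigr)}_{g}.
\end{equation}
The first term is at least $u_i(\bar a)/m$, which is at least $u_i(d)/m$ by
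part~2 of symmetry. It remains to show that $g\leq R$.

If $t_i=a$, then $g=0\leq R$. Otherwise, regularity with $s=\bar a$ gives
$R\geq2M$, where $M=\sup U_i$. By stability, changing the strategy of at most one
opponent makes $g$ nonpositive. Since the entries of $U_i$ lie in $[0,M]$, this
change moves each of the two utilities in $g$ by at most $M$. Therefore,
$g\leq 2M\leq R$.

Summing over $i$ gives $\sw(t)\geq\sw(d)/m$, and the last claim follows. \qed
\end{proof}

In contrast to Theorem~\ref{thm:main}, the factor $1/m$ is now needed.

\begin{proposition}\label{prop:tight}
For every $m\geq2$ and $\eta>0$, there is a nonnegative symmetric polymatrix game
with a symmetric solution set consisting of Nash equilibria, such that the game
is regular at every stable transition, $\poa=1$ and $\mposta<1/m+\eta$.
\end{proposition}

The appendix gives the construction, and also shows that regularity cannot simply
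be omitted from Theorem~\ref{thm:local}.

\section{Background}\label{sec:back}

The price of anarchy originates with Koutsoupias and Papadimitriou~\cite{KP}, and
polymatrix games with Janovskaja~\cite{Jan}. Apt et al.~\cite{Apt} and Rahn and
Sch\"afer~\cite{RS} bound the inefficiency of equilibria in coordination games of
this form. Transitions, their two refinements, regularity and the
bound~\eqref{eq:goal} are all due to Polevoy~\cite{Pol}. His is the only earlier
proof of the bound that we know. We are not aware of an earlier statement of the
dichotomy in Theorem~\ref{thm:main} or of Proposition~\ref{prop:tight}.

Both ingredients of Theorem~\ref{thm:local}, which we take from~\cite{Pol}, have
older relatives. Deviating to the most common strategy of one's neighbours gives
the tight factor $k$ for equilibria of $k$-colour coordination games; see
Kliemann et al.~\cite[Proposition~29]{KSS}. The fact that one opponent changes
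the gain from a deviation by at most twice her influence on a payoff appears in
Azrieli and Shmaya~\cite[Remark~2.9]{AS}. The proof of Theorem~\ref{thm:main}
uses neither ingredient.

\section{Conclusions and Future Work}\label{sec:concl}

In a nonnegative polymatrix game with a symmetric solution set, regularity at all
transitions leaves only one solution or zero utilities, and the efficiency bound
follows at once. For symmetric games of this kind, regularity at the stable
$m$-transitions alone keeps the bound and makes it tight.

Our tight example has a single player with a nonzero utility, and its solution
set is a proper subset of the Nash equilibria. We leave open whether the factor
in Theorem~\ref{thm:local} improves when all the players have the same matrix, or
when $D$ is the set of all the pure Nash equilibria.

\appendix
\section{Omitted Proofs and Examples}\label{sec:omit}

We begin with the construction for Proposition~\ref{prop:tight}.

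\begin{proof}
Choose $n$ so that $m$ divides $n-1$ and $\epsilon=4/(n-1)$ is smaller than both
$1$ and $\eta$. Every player has the strategies $\{1,\dots,m\}$, and
$D=\{\bar1,\dots,\bar m\}$, so every profile is an $m$-transition. Let $U_i=0$
for $i>1$, and let
\[
U_1(x,y)=\begin{cases}1,&\text{if }x=y,\\ \epsilon,&\text{otherwise.}\end{cases}
\]
The game is nonnegative, and it is symmetric because $\sw=u_1$ and the other
utilities are constant. If $c$ opponents of player $1$ match her strategy in $t$,
then
\[
\sw(t)=u_1(t)=\epsilon(n-1)+(1-\epsilon)c .
\]
Hence each solution is a Nash equilibrium with the optimal welfare $n-1$, and
$\poa=1$.

The players $i>1$ always best respond. Therefore, $t$ is stable exactly when
player $1$ best responds, that is, when $t_1$ is a most frequent strategy among
her opponents.

We check regularity at such a $t$. For $i>1$, both sides of~\eqref{eq:reg} are
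zero. For $i=1$ and $s=\bar a$ with $a\neq t_1$, at most half of the opponents
play $a$, since at least as many play $t_1$. The sum in~\eqref{eq:reg} is thus at
least $\epsilon(n-1)/2=2=2M_{1,j}$.

Finally, split the opponents evenly among the $m$ strategies. Whatever player $1$
plays, the profile is stable and has $c=(n-1)/m$. Consequently,
\[
\mposta\leq\epsilon+\frac{1-\epsilon}{m}<\frac1m+\eta ,
\]
as required. \qed
\end{proof}

The following standard game, which also appears in~\cite{Pol}, shows that
Theorem~\ref{thm:local} fails without regularity.

\begin{example}
Two players choose from $\{1,2\}$. Each receives $1$ if their choices agree and
$0$ otherwise. This is a nonnegative symmetric polymatrix game, and its pure Nash
equilibria form the symmetric set $D=\{\bar1,\bar2\}$, with $\poa=1$. In the
$2$-transition $(1,2)$, neither player best responds, and the best response of
either one makes the other's strategy optimal. This transition is therefore
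stable. Its welfare is zero, so $2\text{-}\mathrm{PoSTA}=0$.
\end{example}

\end{document}
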